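\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\sgn}{{\rm sgn}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact constants for sign changes in sums of independent centered random variables, and for symmetrization of high moments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cox and Kemperman (1983) compared $\E|\xi+\eta|^p$ with $\E|\xi|^p+\E|\eta|^p$, with optimal constants, for independent centered $\xi$ and $\eta$. We determine, for every $p>1$, the largest factor by which a change of signs can multiply the $p$th absolute moment of a sum of independent centered random variables. The factor is $27/23$ for $p=3$, $1$ for $p=4$, and $9/4$ for $p=6$.

We then consider the symmetrization inequalities
$A_p\E|\sum\eps_j\xi_j|^p\le\E|\sum\xi_j|^p\le B_p\E|\sum\eps_j\xi_j|^p$,
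where the $\xi_j$ are independent and centered and the $\eps_j$ are random signs. We find the best $A_p$ for every $p\ge5$; it is attained with two summands. We find the best $B_p$ for $p=6$ and for all sufficiently large $p$ (the threshold is not computed); it is a ratio of moments of a centered and a symmetrized Poisson law.
\end{abstract}

\maketitle

\section{Introduction and formulation of the results}

Our starting point is a sharp estimate for two summands. Here and below the summands have finite absolute moments of order $p$, and are real unless stated otherwise.

{\bf Theorem A} [Cox and Kemperman, 1983]. {\it
Suppose that $p\ge3$ and
\begin{equation}\label{ck}
\E(\xi|\eta)=0,\qquad \E(\eta|\xi)=0\quad\mbox{a.s.}
\end{equation}
Then
$$\E|\xi|^p+\E|\eta|^p\le\E|\xi+\eta|^p\le2^{p-2}(\E|\xi|^p+\E|\eta|^p).$$
Neither constant can be improved, even for independent $\xi$ and $\eta$.
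}

Cox and Kemperman also found the constants for $1\le p<3$, and Ruzankin (2014) gave their counterparts for independent symmetric summands.

For symmetric summands the law of the sum does not depend on their signs. For centered summands it does, and we ask by how much the moments can change. Let $\xi_1,\dots,\xi_n$ be independent and centered. Let $\eps_1,\dots,\eps_n$ be independent fair signs, independent of the $\xi_j$. Put
$$S=\xi_1+\dots+\xi_n,\qquad R=\eps_1\xi_1+\dots+\eps_n\xi_n.$$
The following classical bounds are the usual means of passing from symmetric summands to centered ones.

{\bf Theorem B} [see Ledoux and Talagrand, 1991, Lemma 6.3]. {\it
For $p\ge1$,
$$2^{-p}\,\E|R|^p\le\E|S|^p\le2^p\,\E|R|^p.$$
}

For fixed signs, Jensen's inequality similarly gives $\E|\sum\pm\xi_j|^p\le2^p\E|S|^p$, and Theorem~A lowers the factor to $2^{p-2}$ when $p\ge3$. For martingale differences the exact factor is $\max\{p-1,1/(p-1)\}^p$ (Burkholder (1984)). For independent summands we have found no exact constants in the literature, apart from elementary cases. Kashlak (2018) refined symmetrization by an additive term measuring asymmetry. Chen et al.\ (2026) gave a sufficient condition for $\E|\xi-\eta|^p\le\E|\xi+\eta|^p$ when $4<p<5$.

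For $p>1$ define the continuous even function
$$\psi_p(t)=|t|^p+\frac{1-t^2}{2}\big(|1+t|^{p-2}+|1-t|^{p-2}\big),\qquad\psi_p(\pm1)=1,$$
and put
$$
U_p=\begin{cases}
\max_{0\le t\le1}\psi_p(t)&\mbox{if }1<p\le2\mbox{ or }p\ge4,\\[2pt]
1/\min_{0\le t\le1}\psi_p(t)&\mbox{if }2\le p\le4.
\end{cases}
$$

{\bf Theorem 1.} {\it
Let $p>1$. If $\xi$ and $\eta$ satisfy $(\ref{ck})$, then
\begin{equation}\label{two}
\E|\xi-\eta|^p\le U_p\,\E|\xi+\eta|^p.
\end{equation}
For all $n$, all independent centered $\xi_j$ and all $c_j\in[-1,1]$,
\begin{equation}\label{unc}
\E|c_1\xi_1+\dots+c_n\xi_n|^p\le U_p\,\E|S|^p.
\end{equation}
Equality is attained in both by two independent summands with two-point laws.
}

Thus $U_p^{1/p}$ is the largest unconditional constant of a sequence of independent centered random variables in $L_p$. For example,
$$U_2=1,\qquad U_3=\frac{27}{23},\qquad U_4=1,\qquad U_6=\frac94.$$
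For $p=3,4,6$, Theorem~A gives the factors $2$, $4$ and $16$.

For random signs the problem involves all $n$ summands at once, and the two directions have extremal laws of different kinds.

{\bf Theorem 2.} {\it
Let $p\ge5$. For all $n$ and all independent centered $\xi_j$,
$$\E|S|^p\ge\frac{2}{1+U_p}\,\E|R|^p.$$
Equality is attained for $n=2$ by summands with two-point laws.
}

Let $\pi_\lambda$ and $\pi'_\lambda$ denote independent Poisson variables with mean $\lambda$, and put
$$B_p=\sup_{\lambda>0}\frac{\E|\pi_\lambda-\lambda|^p}{\E|\pi_{\lambda/2}-\pi'_{\lambda/2}|^p}.$$

{\bf Theorem 3.} {\it
There is $p_0<\infty$ such that the following holds for every real $p\ge p_0$, and also for $p=6$. For all $n$ and all independent centered $\xi_j$,
$$\E|S|^p\le B_p\,\E|R|^p.$$
The constant $B_p$ is the best possible, and the supremum defining it is attained.
}

For instance, at $p=6$ the constants $1/64$ and $64$ of Theorem~B become
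$$\frac{8}{13}\,\E R^6\le\E S^6\le\Big(1+\frac{10}{15+2\sqrt{15}}\Big)\E R^6.$$
We have not computed $p_0$. We expect Theorem~3 to hold for all $p\ge6$, but do not prove this. Outside the ranges of Theorems 2 and 3, Theorem~1 gives $U_p^{-1}\E|R|^p\le\E|S|^p\le U_p\E|R|^p$, which we do not claim to be sharp.

{\bf Remark.} The three theorems hold, with the same constants and for the same $p$, for summands in a separable $L_p$ space or a separable Hilbert space. Theorem~1 also holds for random matrices of any size with the Schatten $p$-norm.

We use the following reduction. It rests on writing a centered law as a mixture of centered two-point laws (see Pinelis (2009)).

{\bf Theorem C} [Ruzankin, 2014, Theorem E]. {\it
Suppose that $\E g(\xi_1,\dots,\xi_n)\ge0$ whenever the $\xi_j$ are independent, centered and take at most two values each. Then the same holds for all independent centered $\xi_j$ for which the expectation exists.
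}

The proof of Theorem~1 follows the method of Cox and Kemperman: a pointwise inequality with a correction term of zero mean. Aligning the skewness of the summands, and varying an extremal law, are ideas from work on exact Rosenthal bounds (Utev (1985), Pinelis (2015), Chen et al.\ (2026)). That work begins by replacing the sum with a compound Poisson variable. This step is unavailable for Theorem~3, since it increases both of the moments being compared. Instead we take an extremal family of $n$ summands and show that the optimality conditions force a Poisson limit as $n\to\infty$, with $p$ fixed.

\section{Proofs}

\subsection{Proof of Theorem 1 and of the Remark}

Put $w(x,y)=x|y|^{p-1}\sgn y+y|x|^{p-1}\sgn x$. We have
\begin{equation}\label{id}
|x+y|^p-2^{p-1}w(x,y)=|x-y|^p\,\psi_p\Big(\frac{x+y}{x-y}\Big),
\end{equation}
where the right side is read as $0$ if $x=y$. Indeed, the case $x=y$ is immediate. Otherwise, by homogeneity and evenness, it suffices to substitute $x=(t+1)/2$, $y=(t-1)/2$.

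Let $0<t<1$. Let $Y$ take the values $t^2$, $(1+t)^2$, $(1-t)^2$ with probabilities $t^2$, $(1-t^2)/2$, $(1-t^2)/2$. Then
$$\E Y=1,\qquad\psi_p(t)=\E Y^{p/2-1},\qquad\psi_p(1/t)-1=-t^{-p}(\psi_p(t)-1).$$
If $p\le2$ or $p\ge4$, Jensen's inequality gives $\psi_p(t)\ge1$, and so $\psi_p(1/t)\le1$. Hence $\psi_p\le U_p$ on the whole line. If $2\le p\le4$, both inequalities are reversed, and $\psi_p\ge1/U_p$ on the whole line.

Now use (\ref{id}), with $y$ replaced by $-y$ in the first case. We get, for a constant $\mu_p$,
\begin{equation}\label{pt}
|x-y|^p\le U_p|x+y|^p-\mu_pw(x,y)\qquad\mbox{for all real }x,y.
\end{equation}
Under (\ref{ck}) we have $\E w(\xi,\eta)=0$, which proves (\ref{two}).

The left side of (\ref{unc}) is convex in $(c_1,\dots,c_n)$, so we may take $c_j=\pm1$. Grouping the terms by sign reduces (\ref{unc}) to (\ref{two}).

For $0\le t<1$, let $\xi,\xi'$ be independent centered variables, each with the values $(t\pm1)/2$. By (\ref{id}),
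$$\E|\xi+\xi'|^p=\psi_p(t)\,\E|\xi-\xi'|^p.$$
Since $\psi_p(0)=\psi_p(1)$, the extremum defining $U_p$ is attained in $[0,1)$. For that $t$, one of the choices $\eta=\pm\xi'$ gives equality. This proves Theorem~1.

The statement of the Remark about $L_p$ follows by Fubini's theorem, and a Hilbert space embeds isometrically in $L_p$. For matrices we use Hein\"avaara (2023, Corollary 1.5): the real span of two matrices $X,Y$ with the Schatten $p$-norm is linearly isometric to a subspace of an $L_p$ space. Integrating (\ref{pt}) in that space gives
$$\|X-Y\|^p\le U_p\|X+Y\|^p-\frac{\mu_p}{p}\big(D_X(Y)+D_Y(X)\big),$$
where $D_X(Y)$ is the derivative of $\|X+\theta Y\|^p$ at $\theta=0$. This derivative is real-linear in $Y$, and its modulus is at most $p\|X\|^{p-1}\|Y\|$. So the last term has zero mean under (\ref{ck}), and the rest of the proof is unchanged.

\subsection{Proof of Theorem 2}

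If a function $\varphi$ has a convex derivative, then
\begin{equation}\label{mon}
\bar\varphi(x):=\frac{\varphi(x)-\varphi(-x)}{2x}=\int_0^1\frac{\varphi'(sx)+\varphi'(-sx)}{2}\,ds
\quad\mbox{is nondecreasing for }x>0.
\end{equation}
Call a bounded random variable $\xi$ \emph{right-skewed} if $\E\varphi(\xi)\ge\E\varphi(-\xi)$ for every such $\varphi$. If $\xi$ is centered with values $-a$ and $b$, then
$$\E\varphi(\xi)-\E\varphi(-\xi)=\frac{2ab}{a+b}\big(\bar\varphi(b)-\bar\varphi(a)\big).$$
Hence $\xi$ is right-skewed when $0<a\le b$.

{\bf Lemma 1.} {\it
Let $\xi_1,\dots,\xi_n$ be independent and right-skewed.

{\rm(a)} If $\varphi'$ is convex, then $\E\varphi(-S)\le\E\varphi(R)\le\E\varphi(S)$. In particular, $S$ is right-skewed.

{\rm(b)} If $f\in C^4$ is even and $f^{(4)}$ is convex, then $\E f(\sum\pm\xi_j)\le\E f(S)$ for every choice of signs.
}

{\it Proof.} For (a), change the summands one at a time, conditioning on the others.

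For (b), let $\xi$ and $\eta$ be the sums of the $\xi_j$ taken with plus and with minus. Both are right-skewed by (a). The function $\varphi(x)=\E f(x+\eta)-\E f(x-\eta)$ is odd. Since $f'''$ has a convex derivative,
$$\varphi'''(x)=\E f'''(x+\eta)-\E f'''(x-\eta)\ge0.$$
Therefore $\E\varphi(\xi)\ge\E\varphi(-\xi)=-\E\varphi(\xi)$, that is, $\E f(\xi+\eta)\ge\E f(\xi-\eta)$. \hfill$\square$

To prove Theorem~2 we may assume, by Theorem~C, that each $\xi_j$ takes at most two values. Write $S=S'+S''$ and $R=R'+R''$, where $S'$ and $R'$ collect the indices with $\xi_j$ right-skewed. For the other indices $-\xi_j$ is right-skewed.

If $W$ is bounded and symmetric, then $f(x)=\E|x+W|^p$ meets the conditions of Lemma~1(b), because $p\ge5$. Apply this first with $W=R''$, and then with $W=\eps S'$, where $\eps$ is a new independent sign:
$$\E|R|^p\le\E|S'+R''|^p=\E|\eps S'+R''|^p\le\E|\eps S'-S''|^p.$$
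The last expression equals $\frac12(\E|S|^p+\E|S'-S''|^p)$. By Theorem~1 it is at most $\frac12(1+U_p)\E|S|^p$. The extremal pair of Theorem~1 gives equality. This proves Theorem~2.

\subsection{Lemmas for Theorem 3}

Put
$$\kappa=\sup_{x>0}\frac{{\rm arcosh}(e^x-x)}{x},\qquad\gamma(x)=\cosh\kappa x-e^x+x.$$
For $x>0$ we have $\cosh x<e^x-x\le2\cosh x-1\le\cosh2x$. The quotient under the supremum tends to $1$ at $0$ and at $\infty$. So $1<\kappa\le2$, and the supremum is attained at some $x_0>0$. For $x\le0$ we have $e^x-x\le\cosh x$. Thus $\gamma\ge0$ everywhere, and $0$ and $x_0$ are multiple zeros of $\gamma$. In particular,
\begin{equation}\label{x0}
\cosh\kappa x_0=e^{x_0}-x_0,\qquad\kappa\sinh\kappa x_0=e^{x_0}-1.
\end{equation}
The function $e^{-x}\gamma''(x)$ has a positive second derivative. By Rolle's theorem, $\gamma$ has at most four zeros counted with multiplicity. Hence
\begin{equation}\label{zeros}
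\gamma(x)>0\ \mbox{ for }x\notin\{0,x_0\},\qquad\gamma''(0)>0,\qquad\gamma''(x_0)>0.
\end{equation}

We write $x_+=\max\{x,0\}$. The next lemma is a term-by-term domination argument of the kind used in hypercontractivity (see Kwapie\'n and Woyczy\'nski (1992)).

{\bf Lemma 2.} {\it
Let $p\ge2/(\kappa-1)$ and $c=\kappa(1+2/p)$. For independent centered summands and all real $x$,
$$\E(S+x)_+^p\le\E(cR+x)_+^p.$$
}

{\it Proof.} We first show that, for all real $z$,
\begin{equation}\label{one}
(1+z)_+^p-pz\le\tfrac12\big((1+cz)_+^p+(1-cz)_+^p\big).
\end{equation}
By (\ref{mon}), the left side does not decrease when $z$ is replaced by $|z|$. So let $z>0$.

If $(\kappa-1)z>2/p$, then
$$\frac{1+cz}{1+z}\ge1+\frac{\kappa-1}{1+1/z}\ge1+\frac1p\ge2^{1/p},$$
and (\ref{one}) follows.

Otherwise put $y=(1+z)^\kappa$ and $d=2/p-(\kappa-1)z/2\ge1/p$. Since $\gamma(p\log(1+z))\ge0$ and $\log(1+z)\le z$, the left side of (\ref{one}) is at most $\frac12(y^p+y^{-p})$. Taylor's formula gives
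$$1+cz-y\ge\kappa zd,\qquad1-cz-y^{-1}\ge-\kappa z(d+\kappa z).$$
Using the tangents to the convex function $x_+^p$ at $y$ and $y^{-1}$, we obtain
$$(1+cz)^p+(1-cz)_+^p-y^p-y^{-p}\ge p\kappa z\,y^{1-p}\big((y^{2(p-1)}-1)d-\kappa z\big).$$
This is nonnegative, because $y^{2(p-1)}-1\ge2\kappa(p-1)z$ and $2(p-1)d\ge1$. So (\ref{one}) holds.

By scaling, (\ref{one}) gives $\E(x+\xi_j)_+^p\le\E(x+c\eps_j\xi_j)_+^p$ for $x>0$. For $x\le0$ the same inequality follows from $x+c|\xi_j|\ge c(x+\xi_j)$ and $c^p\ge2$. Now replace the summands one at a time. \hfill$\square$

For $s>0$ and a random variable $W$ with $\E e^{sW}<\infty$, let $\E_s$ be the expectation under the Cram\'er transform, which has density $e^{sW}/\E e^{sW}$. Put
$$Z=\frac{sW-p}{\sqrt p},\qquad I(W,s)=\E_se^{-Z^2/2},\qquad T(W,s)=\Big(\frac{p}{es}\Big)^p\E e^{sW}.$$
By Jensen's inequality,
\begin{equation}\label{I}
\exp(-\E_sZ^2/2)\le I(W,s)\le1.
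\end{equation}

{\bf Lemma 3.} {\it
Fix $L>0$ and $k\in\{0,1,2\}$. As $p\to\infty$,
$$\frac{d^k}{dx^k}\E(W+x)_+^p=s^ke^{sx}\,T(W,s)\big(I(W,s)+o(1)\big),$$
uniformly in $W$, $s$ and $|x|\le L/s$.
}

{\it Proof.} Let $\chi(z)=(1+z/\sqrt p)_+^{p-k}e^{-z\sqrt p}$. Then
$$\E(W+x)_+^{p-k}=(s/p)^ke^{sx}\,T(W,s)\,\E_s\chi\big(Z+sx/\sqrt p\big).$$
The function $\chi$ tends to $e^{-z^2/2}$ uniformly on bounded sets. It is monotone on each side of $-k/\sqrt p$, so the convergence is uniform on the line. It remains to use the uniform continuity of $e^{-z^2/2}$. \hfill$\square$

\subsection{Proof of Theorem 3 for large $p$}

Let $B_{p,n}$ be the supremum of $\E|S|^p/\E|R|^p$ over $n$ independent centered summands, not all zero. It is nondecreasing in $n$ and at most $2^p$. We must show that its limit is $B_p$.

\medskip
{\it Step 1. The lower bound.}
Consider a triangular array in which $\xi_j$ equals $h_j(1-q_j)$ with probability $q_j$, and $-h_jq_j$ otherwise. Suppose that
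\begin{equation}\label{arr}
\max_jq_j\to0,\qquad\sum_jq_j\to\lambda\in(0,\infty),\qquad\max_j|h_j-h|\to0,\quad h>0.
\end{equation}
Then, for all real $s$,
$$\E e^{sS}\to\exp\{\lambda(e^{sh}-1-sh)\},\qquad\E e^{sR}\to\exp\{\lambda(\cosh sh-1)\}.$$
So the absolute moments of $S$ and $R$ converge to those of $h(\pi_\lambda-\lambda)$ and $h(\pi_{\lambda/2}-\pi'_{\lambda/2})$. In particular, $\lim_nB_{p,n}\ge B_p$.

Now take $\lambda=p/(x_0(e^{x_0}-1))$. Apply Lemma~3 to $W=x_0(\pi_\lambda-\lambda)$ with $s=1$, and to $W=x_0(\pi_{\lambda/2}-\pi'_{\lambda/2})$ with $s=\kappa$. By (\ref{x0}), the two values of $\E e^{sW}$ coincide, and in both cases $\E_sZ=0$ and $\E_sZ^2=O(1)$. In view of (\ref{I}), there is $c_0>0$ such that $B_p\ge2c_0\kappa^p$ for all large $p$.

From now on $p$ is large and $n$ is any integer for which
\begin{equation}\label{adm}
B:=B_{p,n}\ge c_0\kappa^p>1.
\end{equation}
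For each large $p$ this includes all large $n$. The symbols $O$, $o$, $\asymp$ and the limits in Steps 4 and 5 refer to $p\to\infty$. They are uniform in such $n$, in the extremal family chosen below, and in the index $j$.

\medskip
{\it Step 2. An extremal family and its optimality conditions.}
Fix $p$ and $n$. By Theorem~C there is a maximizing sequence of families whose summands take at most two values. Normalize it by $\E|R|^p=1$. Then $\E|\xi_j|^p\le1$. Along a subsequence, the laws of the summands converge weakly to centered laws with at most two values, and $\sum_j\E|\xi_j|^p$ converges. Let $d\ge0$ be the excess of this last limit over the corresponding sum for the limit family.

We have
$$\Big|\,\Big|\sum_jx_j\Big|^p-\sum_j|x_j|^p\Big|\le C_{p,n}\sum_{i\ne j}|x_i|^{p-1}|x_j|.$$
By independence, the products $|\xi_i|^{p-1}|\xi_j|$ are bounded in $L_{p/(p-1)}$, and hence uniformly integrable. So the limit family has $\E|S|^p=B-d$ and $\E|R|^p=1-d$. Since $B-d\le B(1-d)$ and $B>1$, we get $d=0$. Thus $B$ is attained.

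By Lemma~1(b) we may change signs so that all the summands are right-skewed. Each nonzero $\xi_j$ then takes values $-a_j,b_j$ with $0<a_j\le b_j$. For these $j$ put
$$h_j=a_j+b_j,\qquad q_j=\P(\xi_j=b_j)=a_j/h_j\le1/2.$$
Put also $M=\E|S|^p$ and $N=\E|R|^p$, so that $M=BN$. With $S_j=S-\xi_j$ and $R_j=R-\eps_j\xi_j$, define
$$u_j(x)=\E|S_j+x|^p,\qquad v_j(x)=\E|R_j+x|^p,\qquad G_j=\frac{u_j}{M}-\frac{v_j}{N}.$$
Define $u$, $v$ and $G$ in the same way from $S$ and $R$.

The function $v_j$ is even. Replacing $\xi_j$ by any bounded centered $\zeta$ therefore shows that $\E G_j(\zeta)\le0$, with equality for $\zeta=\xi_j$. In particular, $G_j(0)\le0$, and $G_j(b)/b\le-G_j(-a)/a$ for all $a,b>0$. Hence there is a number $l_j$ such that
\begin{equation}\label{opt}
g_j(x):=l_jx-G_j(x)\ge0\ \mbox{ for all }x,\qquad g_j(\xi_j)=g_j'(\xi_j)=0\ \mbox{ a.s.}
\end{equation}

For $a>0$ the function $y\mapsto|y+a|^p-|y-a|^p$ is odd and has a convex derivative. Since $S_j$ is right-skewed, $u_j(a)\ge u_j(-a)$. For nonzero $\xi_j$ we obtain
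$$l_ja_j\ge G_j(a_j)\ge G_j(-a_j)=-l_ja_j.$$
Thus $l_j\ge0$, so $G_j(b_j)=l_jb_j\ge0$. That is,
\begin{equation}\label{pos}
u_j(b_j)\ge Bv_j(b_j).
\end{equation}
In Steps 3--5 the indices run over the nonzero summands only.

\medskip
{\it Step 3. No summand is large.}
Let $\sigma^2=\sum_i\E\xi_i^2$ and $b=\max_ib_i$. We claim that
\begin{equation}\label{small}
\sigma^2\ge c_1pb^2
\end{equation}
with an absolute constant $c_1>0$.

Choose $j$ with $b_j=b$, and put $V(x)=\E(R_j+x)_+^p$ and $\theta=1/\kappa$. By (\ref{pos}), and Lemma~2 applied to $S_j$ and to $-S_j$,
$$BV(b)\le u_j(b)\le c^p\big(V(b/c)+V(-b/c)\big)\le2e^2\kappa^pV(\theta b).$$
By (\ref{adm}), $V(b)\le C_1V(\theta b)$ with $C_1=2e^2/c_0$.

Choose $K>0$ with $e^{-(1-\theta)K/2}\le1/(2C_1)$. For $p\ge K$ and all real $y$,
$$(y+\theta b)_+^p\le\frac{1}{2C_1}(y+b)_+^p+e^Ky_+^p.$$
Indeed, for $y\ge pb/K$ the second term suffices. For $-\theta b<y<pb/K$ the first suffices, because $(y+\theta b)/(y+b)\le1-(1-\theta)K/(2p)$. Substituting $y=R_j$ and taking expectations, we conclude that
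\begin{equation}\label{V}
0<V(b)\le2C_1e^KV(0).
\end{equation}

By convexity, $\E(R_j)_+^{p-1}\le V(b)/(pb)$. For $i\ne j$ put $V_i(x)=\E(R_j-\eps_i\xi_i+x)_+^p$. Then $0\le V_i\le V$ by Jensen's inequality. Using (\ref{mon}) and $|\xi_i|\le b$,
$$\E(R_j)_+^{p+1}=\sum_{i\ne j}\E\,\eps_i\xi_i(R_j)_+^p=\sum_{i\ne j}\E\,\xi_i^2\,\bar V_i(|\xi_i|)\le\frac{\sigma^2V(b)}{2b}.$$
The Cauchy--Schwarz inequality now gives $V(0)^2\le\sigma^2V(b)^2/(2pb^2)$. Together with (\ref{V}) this proves (\ref{small}).

\medskip
{\it Step 4. The limit of the optimality conditions.}
Let $\Lambda(s)=\log\E e^{sS}$ and $\tilde\Lambda(s)=\log\E e^{sR}$. If $\zeta'$ is an independent copy of a summand $\zeta$, the variance of $\zeta$ after the Cram\'er transform is
$$\frac{\E(\zeta-\zeta')^2e^{s(\zeta+\zeta')}}{2(\E e^{s\zeta})^2}.$$
Hence, for $s\ge0$, both $\Lambda''(s)$ and $\tilde\Lambda''(s)$ lie between $e^{-4sb}\sigma^2$ and $e^{4sb}\sigma^2$.

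Let $s,t>0$ solve $s\Lambda'(s)=p$ and $t\tilde\Lambda'(t)=p$. Integrating the lower bound gives
$$p\ge\frac{\sigma^2}{4b^2}\,sb\,(1-e^{-4sb}).$$
By (\ref{small}), $sb=O(1)$, and likewise $tb=O(1)$. It follows that $s^2\sigma^2$, $t^2\sigma^2$, $s^2\Lambda''(s)$ and $t^2\tilde\Lambda''(t)$ are all of exact order $p$. Rescale the family so that $s=1$. Then, by (\ref{I}),
\begin{equation}\label{ord}
b=O(1),\quad t\asymp1,\quad\sigma^2\asymp p,\quad I(S,1)\asymp1,\quad I(R,t)\asymp1.
\end{equation}

The summands remain independent after the transform, and removing one of them changes $Z$ by $O(p^{-1/2})$. Therefore
$$I(S_j,1)=I(S,1)+o(1),\qquad T(S_j,1)=T(S,1)/\E e^{\xi_j},$$
$$I(R_j,t)=I(R,t)+o(1),\qquad T(R_j,t)=T(R,t)/\E\cosh t\xi_j.$$
Lemma~3 gives $N=2T(R,t)(I(R,t)+o(1))$.

The negative parts contribute negligibly to $u$ and $u_j$. Indeed, by Lemma~1(a),
$$\E(-S-x)_+^{p-k}\le\E(R-x)_+^{p-k},\qquad k=0,1,2.$$
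So, by Lemma~3, the function $\E(-S-x)_+^p$ and its first two derivatives are $O(N)=o(M)$ on bounded sets. The same applies to $S_j$. In particular, $M=T(S,1)(I(S,1)+o(1))$, and
$$B\asymp t^p\exp\{\Lambda(1)-\tilde\Lambda(t)\}.$$
Put $\tau=t/\kappa$. Since $\gamma\ge0$ and $\Lambda$ is convex,
$$\tilde\Lambda(t)\ge\Lambda(\tau)\ge\Lambda(1)+p(\tau-1).$$
With (\ref{adm}) this gives $p(\tau-1-\log\tau)=O(1)$. Hence $t\to\kappa$.

Below, convergence of functions means uniform convergence on bounded sets, together with two derivatives. Put $\alpha_j=\E e^{\xi_j}$ and $\beta_j=\E\cosh\kappa\xi_j$. These numbers are at least $1$ and are bounded. Lemma~3 yields
$$\frac uM\to e^x,\qquad\frac vN\to\cosh\kappa x,\qquad\frac{u_j}{M}-\frac{e^x}{\alpha_j}\to0,\qquad\frac{v_j}{N}-\frac{\cosh\kappa x}{\beta_j}\to0.$$
From $G_j(0)\le0$ we obtain
$$\tfrac12\gamma(-a_j)\le\E\gamma(\xi_j)=\beta_j-\alpha_j\le o(1).$$
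By (\ref{zeros}), $a_j\to0$. Then $\E\xi_j^2=a_jb_j\to0$, so $\alpha_j,\beta_j\to1$ and $l_j=G_j'(-a_j)\to1$. Setting $g(x)=G'(0)x-G(x)$, we have
\begin{equation}\label{lim}
g_j\to\gamma,\qquad g\to\gamma,\qquad v_j/N\to\cosh\kappa x.
\end{equation}
For large $p$ the nonnegative function $g_j$ is strictly convex in a fixed neighborhood of $0$. Its only zero there is $-a_j$. Since $g_j(b_j)=0$ and $b_j=O(1)$, relation (\ref{zeros}) gives $b_j\to x_0$ and $h_j\to x_0$.

\medskip
{\it Step 5. The gain from one more jump.}
The number $-g(x)$ is the rate at which the logarithm of the moment ratio grows when a rare centered jump of size $x$ is added to the family. We compare it with $q_j$. Put
$$\omega_j(x)=\frac{\E v_j(x+\xi_j)-\E v_j(x-\xi_j)}{2N}.$$
Since $u(x)=\E u_j(x+\xi_j)$ and $v(x)=\E v_j(x+\eps_j\xi_j)$,
$$G(x)=\E G_j(x+\xi_j)+\omega_j(x)=l_jx-\E g_j(x+\xi_j)+\omega_j(x).$$
By (\ref{opt}), $G'(0)=l_j+\omega_j'(0)$. This gives the exact identity
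\begin{equation}\label{key}
g(x)=\E g_j(x+\xi_j)-\big(\omega_j(x)-x\omega_j'(0)\big).
\end{equation}

If $\varphi\in C^1$ and $\varphi(0)=0$, then, for some $y\in(-a_j,0)$,
$$\E\varphi(\xi_j)=q_j\Big(\varphi(b_j)+b_j\frac{\varphi(-a_j)}{a_j}\Big)=q_j\big(\varphi(b_j)-b_j\varphi'(y)\big).$$
Apply this to $\varphi(y)=(v_j(x+y)-v_j(x-y))/(2N)$, which tends to $\sinh\kappa x\,\sinh\kappa y$, and to its derivative in $x$ at $x=0$. Put $D=\sinh\kappa x_0-\kappa x_0$. By (\ref{lim}), uniformly for bounded $x$,
\begin{equation}\label{om}
\omega_j(x)-x\omega_j'(0)=q_j\big(D(\sinh\kappa x-\kappa x)+o(1)\big).
\end{equation}

Now take $x=h_j$. The variable $h_j+\xi_j$ equals $b_j$, a zero of $g_j$, with probability $1-q_j$. Otherwise it equals $h_j+b_j$. Hence
$$g(h_j)/q_j\to\gamma(2x_0)-D^2.$$
Using $\cosh2y=\cosh^2y+\sinh^2y$ and (\ref{x0}), we find
\begin{align*}
\gamma(2x_0)-D^2&=(e^{x_0}-x_0)^2-e^{2x_0}+2x_0+2x_0(e^{x_0}-1)-\kappa^2x_0^2\\
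&=-(\kappa^2-1)x_0^2<0.
\end{align*}

Fix a compact interval $H\subset(0,\infty)$, with $x_0$ in its interior, on which $\gamma''>0$. We conclude that there are absolute constants $\delta,C,p_0>0$ with the following property. If $p\ge p_0$ and (\ref{adm}) holds, then, for every nonzero $\xi_j$,
\begin{equation}\label{fin}
h_j\in H,\qquad g(h_j)\le-\delta q_j,\qquad\min_Hg\ge-Cq_j,\qquad\min_Hg''\ge\delta.
\end{equation}
The third relation follows from (\ref{key}), (\ref{om}) and $g_j\ge0$.

\medskip
{\it Step 6. The limit in $n$.}
Fix $p\ge p_0$ and let $n\to\infty$. If some $\xi_i$ were zero, then (\ref{opt}) would give $g=g_i\ge0$, contrary to (\ref{fin}). So all $n$ summands are nonzero.

We have $\sigma^2=\sum_jq_j(1-q_j)h_j^2$. By (\ref{ord}) and (\ref{fin}), the sum $\sum_jq_j$ stays in a compact subset of $(0,\infty)$. Thus $q_*:=\min_jq_j\to0$. By (\ref{fin}),
$$-Cq_*\le g(h_j)\le-\delta q_j\qquad\mbox{for every }j,$$
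so $\max_jq_j\to0$. Moreover, $g''\ge\delta$ on $H$ and $g(h_i),g(h_j)\le0$, so
$$-Cq_*\le g\Big(\frac{h_i+h_j}{2}\Big)\le-\frac\delta8(h_i-h_j)^2.$$
Hence $\max_{i,j}|h_i-h_j|\to0$.

Along a subsequence the extremal families therefore satisfy (\ref{arr}) for some $\lambda$ and $h$. By Step~1,
$$B_p\le\lim_{n\to\infty}B_{p,n}=\frac{\E|\pi_\lambda-\lambda|^p}{\E|\pi_{\lambda/2}-\pi'_{\lambda/2}|^p}\le B_p.$$
This proves Theorem~3 for $p\ge p_0$.

\section*{Appendix A. Proof of Theorem 3 for $p=6$}

By Theorem~C we may assume that $\xi_j$ takes two values $-a_j,b_j$; zero summands are discarded. Put $\nu_j=a_jb_j$, $d_j=b_j-a_j$ and $w_j=\sum_{i\ne j}\nu_i$. From $\xi_j^2=d_j\xi_j+\nu_j$ we get
$$\E\xi_j^2=\nu_j,\quad\E\xi_j^3=\nu_jd_j,\quad\E\xi_j^4=\nu_j(d_j^2+\nu_j),\quad\E\xi_j^6=\nu_j(d_j^4+3\nu_jd_j^2+\nu_j^2).$$
Expanding the sixth powers gives
\begin{align*}
\E R^6&=\sum_j\E\xi_j^6+15\sum_j\nu_jd_j^2w_j+15\sum_j\nu_jw_j^2\\
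&\ge\sum_j\nu_j\big(d_j^4+15d_j^2w_j+15w_j^2\big)\ge(15+2\sqrt{15})\sum_j\nu_jd_j^2w_j,
\end{align*}
and
$$\E S^6-\E R^6=10\sum_{i\ne j}\nu_i\nu_jd_id_j\le10\sum_j\nu_jd_j^2w_j.$$
Hence $\E S^6/\E R^6\le1+10/(15+2\sqrt{15})$. On the other hand,
$$\frac{\E(\pi_\lambda-\lambda)^6}{\E(\pi_{\lambda/2}-\pi'_{\lambda/2})^6}=1+\frac{10\lambda}{1+15\lambda+15\lambda^2}.$$
The maximum of this ratio is the same number, and it is attained at $\lambda=1/\sqrt{15}$. Sharpness follows from the Poisson limit in Step~1, which holds for every $p$.

\end{document}
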